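# How Many Representative Buyers Does a Low-Rank Market Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A large Fisher market can be abstracted by merging its buyers into $k$ representatives, solving the small market, and dividing each representative's bundle in proportion to budgets. We ask what factor of Nash social welfare the *best* such abstraction loses on the worst linear market of rank $d$. For nonnegative rank $d$ and $d<k\le 2^d$, the answer is
$$\Theta\Big(\sqrt{\tfrac{d}{\ln k}\,\ln\tfrac{2d}{\ln k}}\Big).$$
Thus $d+1$ representatives lose a factor of order $\sqrt d$, polynomially many improve this by only a constant, and a constant loss requires exponentially many. Ordinary rank is polynomially worse: for every fixed $\kappa$, the loss with $d^\kappa$ representatives can be $\Omega(d^{1/2+\epsilon})$ for some $\epsilon=\epsilon(\kappa)>0$. In that setting $d^7$ representatives always suffice for a loss of $O(d^{2/3})$, and the exact exponent remains open.

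The lower bounds hold for every allocation assembled from $k$ bundles. They cover representative items, but not a recursive lift that re-solves for individual buyers. The upper bounds are existence results that use the equilibrium of the original market.

## 1 Introduction

Markets with millions of participants are too large to solve directly. Kroer, Peysakhovich, Sodomka and Stier-Moses (2021) propose two ways of compressing them. The first fits a valuation matrix of low rank $d$. The second clusters the buyers or items into $k$ representatives, computes an equilibrium among the representatives, and lifts it to the original market. The combination works well on data. Their largest experiment uses a 100-dimensional embedding and replaces about 70,000 buyers by 4,000.

Their theory bounds the error of a *given* abstraction by its distance from the true valuations, and they show by example that their additive bounds are tight. This leaves open whether a good abstraction exists at all. One might hope that low rank guarantees one, so that a market described by $d$ numbers per participant needs only polynomially many representatives in $d$. A small market could conceivably yield a good allocation even while approximating the valuations poorly.

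In this paper we show that this hope fails, and we measure by how much. We let the designer know the entire market, including its equilibrium. The designer may choose any clustering, any representative valuations, and any equilibrium of the representative market. The only restrictions are the number of representatives and the use of the proportional lift.

We first consider nonnegative factorizations, in which items carry $d$ desirable characteristics and buyers place nonnegative weights on them. Here we determine the worst-case loss in Nash social welfare up to an absolute constant, for all $d<k\le2^d$. The loss has a long plateau: it is of order $\sqrt d$ for $k=d+1$, and it is still $d^{1/2-o(1)}$ for $k=\exp(d^{o(1)})$.

We then allow signed factors, which are what standard matrix completion produces. With polynomially many representatives, the exponent of the worst-case loss is now strictly larger than $1/2$. It is at most $2/3$ once $k\ge d^7$. We do not close this gap.

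Our hard markets have equal budgets, unit supplies, and only $kd^4$ buyers. The losses therefore arise even though the number of buyers is reduced by just a polynomial factor in the rank.

## 2 Related Work

The closest work is that of Kroer et al. (2021), whose model and lifting procedure we use. Their tightness example fixes both a market and an abstraction, whereas our examples defeat all abstractions of a given size. To our knowledge, the best achievable Nash welfare ratio has not previously been determined as a function of rank and abstraction size in the range studied here.

A proportional lift produces an allocation matrix of small nonnegative rank. The same constraint defines low-rank optimal transport (Forrow et al. 2019). Scetbon and Cuturi (2022) bound the additive error of that problem using the number of points or covering numbers. Covering numbers are in general exponential in the dimension, so they say little about our regime. Schmidt et al. (2026) cluster after matching points by an optimal transport plan, much as we cluster after matching buyers to their equilibrium bundles. Their benchmark is the best low-rank solution, while ours is the unrestricted optimum. Dughmi et al. (2014) study a related compression problem for inner-product valuations, in which an auctioneer must describe an item using few bits.

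Barvinok (2014) shows that symmetric convex bodies in $\mathbb R^d$ can be approximated within $O(\sqrt{d/t})$ by polytopes with $O(\binom{d+t}{t})$ vertices. We obtain the same tradeoff for nonnegative rank, by a different argument that respects supply constraints. Our Theorem 2 shows that this tradeoff is false for markets of ordinary rank. Large separations between rank and nonnegative rank are known (e.g., Kwan et al. 2022), but they do not by themselves imply a separation in welfare.

Several of our tools are borrowed. Inequality (3) adapts the argument of Barron and Cover (1988) on the value of side information. Our sampling step uses Maurey's method (Pisier 1981). The valuations in Example 2 are the squared Krawtchouk kernels from the theory of designs (Delsarte 1973), which we analyze by hypercontractivity (Bonami 1970). The $d^{2/3}$ bound is in the spirit of Arora et al. (2015), who find non-expanding sets from many large eigenvalues. It uses positivity of entrywise products as in Kelley et al. (2024). The dimension count in Lemma 6 follows Barvinok (2014) and Latała and Nayar (2020).

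## 3 Market Equilibrium in Low-Rank Fisher Markets

There are $n$ buyers and $m$ divisible items with positive supply vector $s$. Buyer $i$ has budget $B_i>0$ and utility $v_i\cdot x_i$ for a bundle $x_i$. We normalize $\sum_iB_i=1$ and write $B(C)=\sum_{i\in C}B_i$. The valuation matrix $V\in\mathbb R_+^{n\times m}$ has no zero row or column. Its *nonnegative rank* is the least number of nonnegative rank-one matrices that sum to $V$.

An allocation $X\ge0$ is feasible if $\sum_ix_i\le s$. Its Nash social welfare is the weighted geometric mean
$$\mathrm{NSW}(X)=\prod_i(v_i\cdot x_i)^{B_i}.$$
In an equilibrium $(p,X^*)$, all items are sold and each buyer receives a best affordable bundle. An equilibrium exists and maximizes NSW (Eisenberg and Gale 1959). With $u_i^*=v_i\cdot x_i^*$, it satisfies $p\cdot x_i^*=B_i$ and $v_i\le(u_i^*/B_i)\,p$. The *loss* of an allocation $X$ is $\mathrm{NSW}(X^*)/\mathrm{NSW}(X)$.

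**Definition 1.** The *comparison matrix* of the market is the $n\times n$ matrix
$$M_{ih}=\frac{v_i\cdot x_h^*/B_h}{u_i^*/B_i}.$$

The equilibrium conditions give $0\le M_{ih}\le1$ and $M_{ii}=1$. Since $M$ is a positive diagonal rescaling of $VX^{*\top}$, its rank and nonnegative rank are at most those of $V$.

## 4 Abstractions of Low-Rank Markets

**Definition 2.** A *$k$-buyer abstraction* consists of a partition of the buyers into at most $k$ cells, a valuation vector for each cell, and an equilibrium of the market in which each cell $C$ is a single buyer with budget $B(C)$. If $C$ receives $z_C$, the *proportional lift* gives $(B_i/B(C))z_C$ to each $i\in C$.

Let $\alpha(d,k)$ be the supremum, over markets of rank at most $d$, of the least loss of a proportionally lifted $k$-buyer abstraction. Define $\alpha_+(d,k)$ in the same way for nonnegative rank.

**Question 1 (Main Question).** How quickly do $\alpha(d,k)$ and $\alpha_+(d,k)$ decrease with $k$?

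**Result 1 (Main Results, Informal Statement).** For $d<k\le2^d$ we determine $\alpha_+$ up to a constant factor. For $k=d^\kappa$ with fixed $\kappa\ge7$, it is $\Theta(\sqrt d)$, while $\alpha$ lies between $\Omega(d^{1/2+\epsilon(\kappa)})$ and $O(d^{2/3})$.

Our lower bounds apply to a larger class of allocations.

**Definition 3.** A *$k$-bundle allocation* is a feasible allocation matrix of nonnegative rank at most $k$.

A proportional lift is a $k$-bundle allocation if the abstraction has at most $k$ representative buyers *or* at most $k$ representative items. So is the outcome of any hierarchical scheme that ends with $k$ groups of buyers and splits proportionally within them. The recursive lift of Kroer et al. (2021), run down to individual buyers, is not covered. No lower bound of this kind can cover it, because with one cell it solves the original market.

For upper bounds, it suffices to exhibit a partition and feasible bundles. This follows from a form of the aggregation principle of Eisenberg (1961).

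**Lemma 1.** *Fix a partition. Among feasible bundles $(z_C)$, those that maximize the NSW of the proportional lift form an equilibrium of a representative market. Each representative's valuation is a positive combination of its members' valuations.*

*Proof.* The bundles maximize $\sum_C\sum_{i\in C}B_i\ln(v_i\cdot z_C)$ subject to $\sum_Cz_C\le s$. Put $\tilde v_C=\sum_{i\in C}B_iv_i/(v_i\cdot z_C)$. The optimality conditions give multipliers $\tilde p$ with $\tilde v_C\le\tilde p$, with equality on the support of $z_C$. Every item is valued by someone, so $\tilde p>0$ and all items are sold. Moreover $\tilde p\cdot z_C=\tilde v_C\cdot z_C=B(C)$, and no bundle costing at most $B(C)$ has larger value. ∎

If cell $C$ receives $z_C=B(C)\sum_h\pi_hx_h^*/B_h$ for some $\pi\ge0$, then each member $i$ obtains the fraction
$$r_i=(M\pi)_i\tag{1}$$
of their equilibrium utility. The logarithm of the loss is $-\sum_iB_i\ln r_i$. The simplest choice is *pooling*, $z_C=\sum_{h\in C}x_h^*$. It corresponds to taking $\pi$ to be the budget distribution on $C$.

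### 4.1 Markets with Nonnegative Factors

For $d\ge2$ and $d<k\le2^d$, we use the notation
$$K=\ln k,\qquad\lambda=\ln(2d/K),\qquad\rho=\sqrt{d\lambda/K}.\tag{2}$$
In this range $1<K<d$ and $1<\lambda\le2K$. Hence $1<\rho\le\sqrt{2d}\le d$.

**Theorem 1.** *For $d\ge2$ and $d<k\le2^d$,*
$$\rho/116\le\alpha_+(d,k)\le7\rho .$$
*The lower bound holds for every $k$-bundle allocation in a market with $kd^4$ buyers, equal budgets and unit supplies.*

The upper bound rests on a dichotomy. A buyer whose equilibrium utility is concentrated on few characteristics can be grouped by naming them. Buyers whose utility is spread over many characteristics overlap enough to share a single representative.

*Proof of the upper bound.* Write $M_{ih}=\sum_{f=1}^da_{if}b_{hf}$ with $a,b\ge0$, and set $y_{if}=a_{if}b_{if}$. Each $y_i$ is a probability vector, because $M_{ii}=1$.

We first bound the loss of one pooled cell. Let $\mathbb E$, or a bar, denote the budget-weighted average over that cell. For each member $i$, take any probability vector $w_i$ supported within the support of $y_i$. Terms with $w_{if}=0$ are omitted below. By (1) and concavity,
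$$\ln r_i=\ln\sum_fa_{if}\bar b_f\ \ge\ \sum_fw_{if}\ln\frac{y_{if}\,\bar b_f}{w_{if}\,b_{if}} .$$
For each $f$ with $\bar w_f>0$, Jensen's inequality with weights $w_{if}/\bar w_f$ gives
$$\mathbb E\Big[w_{if}\ln\frac{b_{if}\,\bar w_f}{\bar b_f\,w_{if}}\Big]\le\bar w_f\ln\mathbb E\frac{b_{if}}{\bar b_f}=0 .$$
Combining the two,
$$\mathbb E\ln r_i\ \ge\ \mathbb E\sum_fw_{if}\ln\frac{y_{if}\,\bar w_f}{w_{if}^2}.\tag{3}$$

Now fix an integer $t\ge1$ and let $\beta=\max\{4,2\sqrt{d/t}\}$. Call buyer $i$ *concentrated* if $\sum_f\lfloor\beta ty_{if}\rfloor\ge t$. Label such a buyer with a vector $\ell\in\mathbb Z_+^d$ satisfying $\sum_f\ell_f=t$ and $\ell\le\beta ty_i$. Form one cell for each label, and one cell for all remaining buyers. This uses at most $\binom{d+t-1}{t}+1\le\binom{d+t}{t}$ cells. Pool every cell.

In the cell with label $\ell$, take $w_i=\ell/t$ for all members. Then $\bar w=w_i\le\beta y_i$, so (3) gives $\mathbb E\ln r_i\ge-\ln\beta$.

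Consider a buyer in the remaining cell. Every coordinate with $y_{if}\ge1/(\beta t)$ satisfies $\beta ty_{if}\le2\lfloor\beta ty_{if}\rfloor$. These coordinates therefore have total mass at most $2/\beta\le1/2$. The other coordinates give
$$Z_i:=\sum_f\sqrt{y_{if}}\ \ge\ \tfrac12\sqrt{\beta t}.$$
Take $w_{if}=\sqrt{y_{if}}/Z_i$. The entropy of $\bar w$ is at most $\ln d$, so (3) yields
$$\mathbb E\ln r_i\ge\mathbb E\ln Z_i^2+\sum_f\bar w_f\ln\bar w_f\ge\ln\frac{\beta t}{4d}\ge-\ln\beta .$$
The overall loss is thus at most $\beta$.

It remains to choose $t$. Put $t_0=K/(6\lambda)$ and $t=\max\{1,\lfloor t_0\rfloor\}$. If $t=1$, there are at most $d+1\le k$ cells. Otherwise
$$\ln\binom{d+t}{t}\le t_0\ln\frac{2ed}{t_0}=t_0\big(\lambda+\ln(6e\lambda)\big)\le K .$$
In both cases $t\ge t_0/2=d/(12\rho^2)$, so $\beta\le7\rho$. Lemma 1 completes the proof. ∎

### 4.2 Tightness of Bounds

Our hard markets come from a finite set $\Omega$ and unit vectors $\phi(\omega)$, $\omega\in\Omega$, with pairwise nonnegative inner products. For a distribution $\mu$ on $\Omega$, let $\bar\phi_C$ be the conditional mean of $\phi$ on a set $C$. Define
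$$\Phi_k(\mu)=\max_{C_1,\dots,C_k\text{ disjoint}}\ \sum_z\mu(C_z)\,\|\bar\phi_{C_z}\|^2,$$
where null sets contribute zero.

**Lemma 2.** *Let $\mu$ be uniform on $\Omega$, with $|\Omega|\le e^d$, and let $n=kd^4$. There are $\omega_1,\dots,\omega_n\in\Omega$ with the following property. In the market with $v_{ij}=\phi(\omega_i)\cdot\phi(\omega_j)$, equal budgets and unit supplies, every $k$-bundle allocation has loss at least $1/(2\Phi_k(\mu)+4/d)$.*

*Proof.* For a list of vectors $c=(c_1,\dots,c_k)$, put
$$g_c(\omega)=\max\Big\{0,\ \max_z\big(2c_z\cdot\phi(\omega)-\|c_z\|^2\big)\Big\}\in[0,1].$$
For any distribution $\nu$ we have $\Phi_k(\nu)=\max_c\mathbb E_\nu g_c$. Indeed, both sides equal the maximum of $\sum_z\nu(C_z)(2c_z\cdot\bar\phi_{C_z}-\|c_z\|^2)$ over the sets and vectors jointly.

*Sampling.* Call $c$ *simple* if each $c_z$ is an average of $d$ vectors from $\phi(\Omega)$, with repetition allowed. There are at most $e^{kd^2}$ simple lists. The average of $d$ independent draws from $\nu$ conditioned on $C_z$ has expected squared distance at most $1/d$ from $\bar\phi_{C_z}$. Hence, for every $\nu$, some simple $c$ has $\mathbb E_\nu g_c\ge\Phi_k(\nu)-1/d$.

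Draw $\omega_1,\dots,\omega_n$ independently from $\mu$, and let $\nu$ be their empirical distribution. For fixed $c$, Hoeffding's inequality bounds the probability that $\mathbb E_\nu g_c>\mathbb E_\mu g_c+1/d$ by $e^{-2kd^2}$. A union bound over simple lists gives a sample with
$$\Phi_k(\nu)\le\Phi_k(\mu)+2/d .$$

*Allocations.* Write $\phi_i=\phi(\omega_i)$. Giving item $i$ to buyer $i$ achieves NSW equal to 1. Let $X$ be a $k$-bundle allocation, and let $X'$ have rows $x_i'=x_i/\max\{1,\|x_i\|_1\}$. All row and column sums of $X'$ are at most 1. We can therefore write $X'/n=\sum_{z=1}^kw_za_zb_z^\top$, where $w_z\ge0$, the $a_z$ and $b_z$ are probability vectors, and all entries of $\sum_zw_za_z$ and $\sum_zw_zb_z$ are at most $1/n$.

Put $c_z=\sum_ia_{zi}\phi_i$ and $c_z'=\sum_jb_{zj}\phi_j$. Then
$$\sum_zw_z\|c_z\|^2=\sum_i\sum_zw_za_{zi}\big(2c_z\cdot\phi_i-\|c_z\|^2\big)\le\mathbb E_\nu g_c\le\Phi_k(\nu),$$
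and likewise for $c'$. The average utility under $X'$ is $\sum_zw_z\,c_z\cdot c_z'$, which is at most $\Phi_k(\nu)$ by Cauchy–Schwarz. The average of $\max\{1,\|x_i\|_1\}$ is at most 2. Applying the AM–GM inequality to each factor gives $\mathrm{NSW}(X)\le2\Phi_k(\nu)$. ∎

**Example 1.** An item has $N$ attributes, each taking one of $q\ge2$ values. A buyer has a preferred value for each attribute, and values an item by the fraction of attributes that match. Formally, $\Omega=[q]^N$ and $\phi(\omega)=N^{-1/2}\sum_le_{(l,\omega_l)}$. The nonnegative rank is at most $Nq$.

*Proof of the lower bound in Theorem 1.* For a distribution $\pi$ on $[q]$, let $D(\pi)=\ln q-H(\pi)$, where $H$ is entropy. We claim that
$$\|\pi\|_2^2\le\frac{e^2}{q}+\frac{2D(\pi)}{\ln q}.\tag{4}$$
Write $y_a=q\pi_a$ and $h(y)=y\ln y-y+1\ge0$. Then $D(\pi)=q^{-1}\sum_ah(y_a)$ and $\|\pi\|_2^2=q^{-2}\sum_ay_a^2$. If $y\le e^2$, then $y^2\le e^2y$. If $e^2<y\le q$, then $h(y)\ge\frac12y\ln y$ and $y/\ln y\le q/\ln q$, so $y^2\le2h(y)q/\ln q$. Summing proves (4).

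Let $\pi_1,\dots,\pi_N$ be the marginals of the uniform distribution on a set $C\subseteq\Omega$. Then $\|\bar\phi_C\|^2=N^{-1}\sum_l\|\pi_l\|_2^2$. Subadditivity of entropy gives $\sum_lD(\pi_l)\le\ln(1/\mu(C))$. For $k$ disjoint sets, $\sum_z\mu(C_z)\ln(1/\mu(C_z))\le\ln(k+1)\le2K$. Therefore
$$\Phi_k(\mu)\le\frac{e^2}{q}+\frac{4K}{N\ln q}.$$

Choose $q=\lceil\rho\rceil$ and $N=\lfloor d/q\rfloor$. Then $2\le q\le\min\{d,2\rho\}$, $N\ge d/(2q)$, and $|\Omega|\le e^d$. Also $q^3\ge2\rho^2\ge2d/K$, so $\ln q\ge\lambda/3$. It follows that
$$\Phi_k(\mu)\le e^2/\rho+24q/\rho^2\le56/\rho .$$
Since $\rho\le d$, Lemma 2 gives a loss of at least $\rho/116$. ∎

**Remark 1.** The markets of Lemma 2 also force large regret. Take any prices that sum to at most the total budget. By Markov's inequality, at least half of the buyers simultaneously satisfy $p_i\le6/n$, $\|x_i\|_1\le6$ and $v_i\cdot x_i'\le6\Phi_k(\nu)$. Such a buyer receives utility at most $36\Phi_k(\nu)$, although they can afford utility $1/6$. In Example 1, half of the buyers therefore have normalized regret $1-O(1/\rho)$.

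## 5 Markets with Signed Factors

Matrix completion does not usually constrain its factors to be nonnegative. We now assume only that $V\ge0$ has rank at most $d$.

### 5.1 Signed Factors Are Harder to Abstract

**Theorem 2.** *Let $t\ge1$ be an integer, let $d\ge500^t$, and let $\ln k\le t\,d^{1/(4t)}/60$. There is a market of rank at most $d$, with $kd^4$ buyers, equal budgets and unit supplies, in which every $k$-bundle allocation has loss at least $2^{t/4}\sqrt d/10$. In particular:*

1. *If $d\ge500$ and $k\le\exp(d^{1/4}/60)$, then $\alpha(d,k)\ge\sqrt d/10$.*
2. *If $\kappa\ge1$, $d\ge(480\kappa)^8$ and $k\le d^\kappa$, then*
$$\alpha(d,k)\ge\tfrac1{10}\,d^{\frac12+\frac1{100\ln(480\kappa)}}.$$

Both parts separate $\alpha$ from $\alpha_+$ by a power of $d$. For example, at the largest $k$ allowed in part 1, Theorem 1 gives $\alpha_+=\Theta(d^{3/8}\sqrt{\ln d})$.

**Example 2.** Let $\Omega=\{-1,1\}^N$ with $N\ge8t$. Put $\chi_S(\omega)=\prod_{l\in S}\omega_l$ and $D=\binom Nt$. Let $\psi(\omega)=D^{-1/2}(\chi_S(\omega))_{|S|=t}$ and $\phi=\psi\otimes\psi$. Buyer $\omega$ values item $\omega'$ at $(\psi(\omega)\cdot\psi(\omega'))^2\ge0$.

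A random item is worth $1/D$ on average. The rank is much smaller than $D^2$, because many products $\chi_S\chi_T$ coincide. This is the source of the gain over $\sqrt d$.

*Proof of Theorem 2.* Grouping pairs of $t$-sets by their symmetric difference gives
$$\phi(\omega)\cdot\phi(\omega')=\frac1D\sum_{j=0}^tw_j\sum_{|U|=2j}\chi_U(\omega)\chi_U(\omega').\tag{5}$$
Here $w_j$ is the probability that a uniform $t$-set meets a fixed $2j$-set in exactly $j$ elements. Thus
$$w_j\le\binom{2j}{j}(t/N)^j\le\eta^{2j},\qquad\text{where }\eta=2\sqrt{t/N}<1 .$$

*Rank.* For $1\le i\le2t$ we have $\binom N{i-1}\le\frac13\binom Ni$. Also $\binom N{2t}\binom{2t}{t}\le D^2$ and $\binom{2t}{t}\ge2^t$. By (5), the rank is at most
$$\sum_{j=0}^t\binom N{2j}\le2\binom N{2t}\le\frac{2D^2}{2^t}.\tag{6}$$

*Cells.* Let $\mu$ be uniform, and write $\hat f(U)=\mathbb E_\mu[f\chi_U]$. The inequality of Bonami (1970) states that, for every $f:\Omega\to\mathbb R$ and $\eta\in[0,1]$,
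$$\sum_U\eta^{|U|}\hat f(U)^2\le\big(\mathbb E_\mu|f|^{1+\eta}\big)^{2/(1+\eta)}.$$
Apply it to $f=\mathbf 1_C/\mu(C)$, and put $\beta=2\eta/(1+\eta)<1$. By (5), $\|\bar\phi_C\|^2\le\mu(C)^{-\beta}/D$. For disjoint sets, Hölder's inequality gives $\sum_{z=1}^k\mu(C_z)^{1-\beta}\le k^\beta$. Hence
$$\Phi_k(\mu)\le k^{2\eta}/D.\tag{7}$$

*Parameters.* Let $N$ be the largest integer with $2\binom Nt^2\le2^td$. Since $\binom{8t}{t}^2\le(8e)^{2t}\le d$, we have $N\ge8t$. By (6), the rank is at most $d$. Moreover $N\le\binom N2\le d$, so $|\Omega|\le e^d$.

Maximality of $N$ and $\binom{N+1}{t}\le2D$ give $D^2>2^td/8\ge d/4$. Together with $D\le(eN/t)^t$, this yields $N/t\ge d^{1/(2t)}/(2e)$. Thus $2\eta\le10\,d^{-1/(4t)}$, and $k^{2\eta}\le e^{t/6}\le2^{t/4}$. By (7),
$$\Phi_k(\mu)\le\frac{\sqrt8}{2^{t/4}\sqrt d}.$$
As $d\ge2^{t/4}\sqrt d$ and $2\sqrt8+4<10$, Lemma 2 proves the main statement.

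Part 1 is the case $t=1$. For part 2, put $Y=(480\kappa)^2$ and $t=\lfloor\ln d/(4\ln Y)\rfloor\ge1$. Then $d^{1/(4t)}\ge Y$, which implies $d\ge500^t$. Also $t\ge\ln d/(8\ln Y)$. Using $\ln Y\le\sqrt Y$, we get $tY/60\ge\kappa\ln d\ge\ln k$. Finally,
$$2^{t/4}\ge d^{\ln2/(64\ln(480\kappa))}\ge d^{1/(100\ln(480\kappa))}.\qquad∎$$

### 5.2 What Rank Alone Guarantees

With signed factors there are no characteristics by which to label buyers. Polynomially many representatives nevertheless improve on a single one by a power of $d$.

**Theorem 3.** *For all $d$ and $k$ we have $\alpha(d,k)\le d$. Moreover, with absolute implied constants:*

1. *If $k\ge d^7$, then $\alpha(d,k)=O(d^{2/3})$.*
2. *If $d\ge2$ and $d<k\le2^d$, then $\alpha(d,k)=O(\rho^2)$, with $\rho$ as in (2).*

The bound $d$ is attained for $k=1$ by the $d\times d$ identity market with equal budgets. We prove the theorem in the Appendix. The main step shows that every comparison matrix of rank $d$ has a weighted submatrix of inverse-polynomial size whose average entry is $\Omega(d^{-2/3})$. We then extract such submatrices repeatedly while keeping track of the supply used.

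## 6 Conclusion and Future Directions

Low rank does not by itself justify replacing a market with a small representative one. Under the proportional lift, a constant worst-case loss requires $2^{\Omega(d)}$ representatives. For nonnegative factors and $k>d$, we have determined the tradeoff up to constants. A better guarantee must use further structure in the data, or a lift that treats the members of a cell differently. Our constants are not optimized, and the bounds are not meant as predictions at the ranks used in current experiments.

The main open problem is the exponent for ordinary rank with $k=d^\kappa$. For $\kappa\ge7$ we have placed it between $\frac12+\Omega(1/\ln\kappa)$ and $\frac23$, and we do not know whether it tends to $\frac12$ as $\kappa$ grows. It would also be useful to attain the bound of Theorem 1 without first computing the equilibrium.

## A Appendix

Throughout, $M$ is a comparison matrix of rank at most $d$. Given a distribution $\mu$ on the buyers, we restrict all indices to its support. Expectations and norms are taken under $\mu$ for functions and under $\mu\times\mu$ for matrices. We write $\langle f,Mg\rangle=\mathbb E_{i,h}[f_iM_{ih}g_h]$. An *$L$-density* is a function with values in $[0,L]$ and mean 1.

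**Definition 4.** $M$ is *$(\theta,L)$-dense* if, for every $\mu$, there are $L$-densities $f,g$ with $\langle f,Mg\rangle\ge\theta$.

### A.1 From Dense Submatrices to Abstractions

We first treat a single cell, using a barycentric spanner (Awerbuch and Kleinberg 2008).

**Lemma 3.** *For every $\mu$, we have $\mathbb E_i\ln(1/(M\mu)_i)\le\ln d$.*

*Proof.* The normalized rows $y_i=M_{i\cdot}/(M\mu)_i$ are nonnegative and have mean 1. Among them, choose a basis $\{y_l:l\in I\}$ of their span with maximum volume. By Cramer's rule, every $y_i$ is a combination of this basis with coefficients in $[-1,1]$. Hence $1/(M\mu)_i=y_i(i)\le\sum_{l\in I}y_l(i)$. The right side has mean $|I|\le d$, and Jensen's inequality finishes the proof. ∎

**Lemma 4.** *Suppose $M$ is $(\theta,L)$-dense, with $0<\theta\le1\le L$, and let $J=\lceil4\ln(2d)\rceil$. Then some abstraction with at most $2JL/\theta+1$ buyers has loss at most $128e/\theta$.*

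*Proof.* Put $\delta=\theta/(2L)$.

*One cell.* Let $W$ be a nonempty set of buyers with budget distribution $\mu$. We claim that there are $A\subseteq W$ and a distribution $\pi$ on $W$ such that
$$\mu(A)\ge\delta,\qquad\mu(A)\,\pi\le\mu,\qquad(M\pi)_i\ge\theta/2\ \text{ for all }i\in A.\tag{8}$$
If some $\mu_i\ge\delta$, take $A=\{i\}$ and $\pi=e_i$. Otherwise take $f,g$ from Definition 4 and let $\pi_h=g_h\mu_h$. The set $G=\{i\in W:(M\pi)_i\ge\theta/2\}$ satisfies $\theta\le\theta/2+L\mu(G)$, so $\mu(G)\ge\delta$. All atoms are smaller than $\delta$, so some $A\subseteq G$ has $\delta\le\mu(A)\le2\delta\le1/L$. This gives (8).

*One round.* Let $U$ be the set of buyers not yet assigned to a cell, and initialize a load vector $\ell=0$. Repeat the following steps until buyers with total budget at least $B(U)/4$ have been assigned in this round:

1. Let $W$ consist of the unassigned $i\in U$ with $\ell_i<B_i$.
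2. Take $(A,\pi)$ from (8), make $A$ a cell, and add $B(A)\pi$ to $\ell$.

The total load equals the budget assigned so far in the round. Hence $B(W)\ge B(U)/2$ at every step. Each new cell therefore has budget at least $\delta B(U)/2$, and the round creates at most $1/(2\delta)+1\le2L/\theta$ cells. By (8), a step increases $\ell_i$ by at most $B_i$, and only when $\ell_i<B_i$. Thus $\ell_i\le2B_i$ throughout.

*The allocation.* Run $J$ rounds, stopping early if no buyers remain. A cell $(A,\pi)$ created in round $r$ receives
$$z_A=2^{-r-2}B(A)\sum_h\pi_hx_h^*/B_h .$$
By the load bound, round $r$ uses at most $2^{-r-1}s$. All rounds together use at most $s/2$. The remaining buyers have total budget at most $(3/4)^J\le1/d$. They form one last cell, which receives half of its pooled bundle. The allocation is feasible.

By (1), a buyer assigned in round $r$ has $r_i\ge2^{-r-3}\theta$. If $b_r$ is the budget assigned in round $r$, then $\sum_rrb_r\le\sum_{r\ge1}(3/4)^{r-1}=4$. By Lemma 3, the last cell contributes at most $\ln(2d)/d\le1$ to the logarithm of the loss. That logarithm is therefore at most $\ln(8/\theta)+4\ln2+1$. Now apply Lemma 1. ∎

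### A.2 Finding Dense Submatrices

**Lemma 5.** *$M$ is $(\theta,L)$-dense for $\theta=d^{-2/3}/5$ and $L=32d^3/\theta^4$.*

*Proof.* Suppose this fails for some $\mu$. Let $S=(M+M^\top)/2$ and $r=2d$. Then $\langle f,Sg\rangle\le\theta$ for all $L$-densities $f,g$. In particular, $\mathbb ES\le\theta$.

Write $S_{ih}=\sum_a\xi_ae_a(i)e_a(h)$, with at most $r$ terms and with the $e_a$ orthonormal in $L^2(\mu)$. The unit diagonal gives $\sum_a\xi_a=1$. Hence $\|S\|_2^2=\sum_a\xi_a^2\ge1/r$.

*Paths of length two have small weight.* Let $P_{ih}=\mathbb E_l[S_{il}S_{lh}]\in[0,1]$. For any $L$-density $g$, the set $\{i:\mathbb E_l[S_{il}g_l]>\theta\}$ has measure less than $1/L$. Otherwise its normalized indicator would be an $L$-density that violates our assumption.

Taking $g=1$ shows that $m_h:=\mathbb E_lS_{lh}\le\theta$ outside a set of measure less than $1/L$. For any $h$ with $m_h\le\theta$, the function $g_l=(S_{lh}+\theta)/(m_h+\theta)$ is an $L$-density, since $2/\theta\le L$. It satisfies $P_{ih}\le2\theta\,\mathbb E_l[S_{il}g_l]$. Consequently
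$$\Pr_{i,h}[P_{ih}>2\theta^2]\le2/L.\tag{9}$$

*A fourth-moment bound.* Put $\sigma=\|S\|_2/(2\sqrt r)\ge1/(2r)$, and define
$$H=\sum_{|\xi_a|\ge\sigma}\xi_ae_ae_a^\top,\qquad R=\sum_{|\xi_a|\ge\sigma}|\xi_a|e_ae_a^\top,\qquad Q=\frac P\sigma=\sum_a\frac{\xi_a^2}{\sigma}e_ae_a^\top .$$
The matrices $R$, $R+H$, $R-H$ and $Q-R$ are positive semidefinite. In particular, $|R_{ih}|\le\max_lQ_{ll}\le1/\sigma$.

For the rest of the proof, products and powers of matrices are entrywise. By the Schur product theorem, a product of positive semidefinite matrices has nonnegative mean. We apply this to $R^3(Q-R)$ and to
$$R^4-H^4=\tfrac12(R-H)(R+H)\big((R+H)^2+(R-H)^2\big).$$
It follows that $\mathbb EH^4\le\mathbb ER^4\le\mathbb E[R^3Q]$.

Let $\tau=2\theta^2/\sigma$. By (9),
$$\mathbb ER^4\le\tau\,\mathbb E|R|^3+\frac2{L\sigma^4}\le\frac12\mathbb ER^4+\frac{\tau^2}2\|S\|_2^2+\frac2{L\sigma^4},$$
where we used $\|R\|_2\le\|S\|_2$. Since $L=4r^3/\theta^4$,
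$$\frac4{L\sigma^4}\le\frac{64r^4}L=16r\theta^4=\tau^2\|S\|_2^2 .$$
Therefore $\mathbb EH^4\le2\tau^2\|S\|_2^2$.

*Using nonnegativity.* On one hand, $\mathbb E[SH]=\|H\|_2^2\ge\|S\|_2^2-r\sigma^2=\frac34\|S\|_2^2$. On the other hand, $S\ge0$ and $H\le\tau+H^2/(4\tau)$ entrywise. Cauchy–Schwarz then gives
$$\mathbb E[SH]\le\tau\theta+\frac{\|S\|_2\,(\mathbb EH^4)^{1/2}}{4\tau}\le\tau\theta+\tfrac12\|S\|_2^2 .$$
Hence $r\sigma^2=\frac14\|S\|_2^2\le\tau\theta=2\theta^3/\sigma$. This gives $\theta^3\ge r\sigma^3/2\ge1/(64d^2)$, contradicting $\theta^3=1/(125d^2)$. ∎

**Lemma 6.** *Let $1\le t\le d$ be an integer, and put $\gamma=4\sqrt{d/t}$. Then $M$ is $(1/(2\gamma^2),\gamma^{10t})$-dense.*

*Proof.* Fix $\mu$, and write $M_{ih}=a_i\cdot b_h$ with $a_i,b_h\in\mathbb R^d$. The functions $i\mapsto(a_i\cdot u)^t$, for $u\in\mathbb R^d$, span a space of dimension at most $N=\binom{d+t-1}{t}\le(2ed/t)^t$. Let $\Lambda(i)$ be the sum of the squares of an orthonormal basis of this space. Then $\mathbb E\Lambda\le N$, and Cauchy–Schwarz gives
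$$(a_i\cdot u)^{2t}\le\Lambda(i)\,\mathbb E_l(a_l\cdot u)^{2t}\quad\text{for all }u .$$
Define $\Lambda'$ in the same way from the $b_h$, and choose $i$ with $\Lambda(i)+\Lambda'(i)\le2N$. Note that $(2N)^{1/(2t)}\le\gamma$.

Let $q=2t/(2t-1)$. By the Hahn–Banach theorem, there are functions $F,G$ with $\|F\|_q,\|G\|_q\le\gamma$ such that $a_i=\mathbb E_l[F_la_l]$ and $b_i=\mathbb E_l[G_lb_l]$. Since $M\ge0$,
$$1=M_{ii}=\langle F,MG\rangle\le\langle|F|,M|G|\rangle .$$

Obtain $F',G'$ from $|F|,|G|$ by setting all values above $T=\gamma^{8t}$ to zero. This removes mass at most $\gamma^qT^{1-q}\le\gamma^{-2}$ from each. As $M\le1$ and $\mathbb E|F|,\mathbb E|G|\le\gamma$, we get $\langle F',MG'\rangle\ge1-2/\gamma\ge1/2$. In particular, $\mathbb EF'$ and $\mathbb EG'$ lie in $[1/(2\gamma),\gamma]$. Dividing by these means gives densities $f,g$ bounded by $2\gamma T\le\gamma^{10t}$, with $\langle f,Mg\rangle\ge1/(2\gamma^2)$. ∎

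### A.3 Proof of Theorem 3

Pooling all buyers and applying Lemmas 1 and 3 gives $\alpha(d,k)\le d$.

For part 1, Lemmas 4 and 5 give a loss of $O(d^{2/3})$ with $O(d^{19/3}\ln(2d))$ cells. This is at most $d^7$ once $d$ exceeds an absolute constant. For smaller $d$, the bound $\alpha\le d$ suffices.

For part 2, use the notation (2) and put $t_0=K/(200\lambda)=d/(200\rho^2)$. If $t_0<1$, then $\alpha\le d\le200\rho^2$. Otherwise $K\ge200$, and we take $t=\lfloor t_0\rfloor\ge t_0/2$. Lemmas 4 and 6 give a loss of $O(d/t)=O(\rho^2)$ with at most $5J(16d/t)^{6t}$ cells. Since $d<k$, we have $5J\le20\ln(2k)+5\le\sqrt k$. Moreover,
$$6t\ln\frac{16d}t\le6t_0\big(\lambda+\ln(1600\lambda)\big)\le54t_0\lambda\le\frac K2 .$$
The number of cells is therefore at most $k$. ∎
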